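# Shared quadrature nodes and sharp cost bounds for FEAST on multiple search intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Güttel, Polizzi, Tang, and Viaud balance the load of the FEAST eigensolver by covering the wanted spectrum with translated Zolotarev filters. We determine how far this can be improved when the filters are arbitrary and may share their poles. For any finite covering by bounded open intervals we find the best worst-case convergence factor with $d$ poles in total, up to a constant independent of $d$. We then consider large Hermitian pencils with a positive continuous density of states and search spaces of equal, relatively small dimension. A convergence factor $\varepsilon$ costs asymptotically $(2/\pi)\operatorname{arccosh}(1/\varepsilon)$ linear solves per wanted eigenvalue, whatever the density. No choice of scalar filters does better, and a fixed finite set of nonreal poles comes within any prescribed percentage of this cost. For equally spaced eigenvalues, the worst-case constant of the Zolotarev rule is numerically about $1.40$ at its best oversampling ratio, compared with $2/\pi\approx0.64$.

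## 1. Introduction

Consider $A\mathbf x=\lambda B\mathbf x$ with $A$ Hermitian and $B$ Hermitian positive definite, and put $M=B^{-1}A$. The FEAST method [12] applies a rational filter $r(M)$ to a block of $n$ vectors and then performs a Rayleigh–Ritz extraction. Each pole of $r$, or quadrature node, costs $n$ shifted linear solves. When many eigenvalues are wanted, their interval is cut into slices and FEAST is run on each.

Güttel, Polizzi, Tang, and Viaud [8] proposed translates of one Zolotarev function for this purpose, so that all runs have the same predictable convergence factor. For a single slice better filters are known. Least-squares designs appear in [16, 17], and Kollnig, Bientinesi, and Di Napoli [9] lowered the worst-case factor of [8] by numerical optimization. With unrestricted poles, minimizing that factor is Zolotarev's third problem [1, 4], whose rate Gonchar [7] expressed through a condenser capacity.

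These results do not bound the cost of the whole computation, because one solve can serve several slices. Ohno, Kuramashi, Sakurai, and Tadano [11] reuse quadrature nodes between neighbouring intervals, and filter diagonalization [10, 15] serves many intervals from one propagated sequence. We are not aware of a lower bound that allows for such sharing. We prove two, each with a matching construction.

* For any finite covering of the wanted set by bounded open intervals, the best worst-case factor with $d$ nodes lies between $1/\cosh(d/C)$ and $c\,e^{-d/C}$. Here $C$ is a capacity defined by a linear program (Theorem 4.4).
* Suppose that the $\ell$ wanted eigenvalues have a positive continuous limiting density and that all runs use the same $n$. If first $\ell\to\infty$ and then $n/\ell\to0$, the least number of solves giving convergence factor $\varepsilon$ is $(2/\pi+o(1))\,\ell\operatorname{arccosh}(1/\varepsilon)$ (Theorem 5.3). The lower bound holds for every such sequence of pencils, even if the filters are designed with knowledge of the spectrum.

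Both results concern the convergence factor of filtered subspace iteration, as in [8]. They do not cover deflation between runs, or Rayleigh–Ritz extraction from a whole rational Krylov space.

Section 2 fixes the cost model, and Section 3 gives the comparison principle behind both lower bounds. Sections 4 and 5 prove the two theorems. Section 6 applies them to the covering used in [8].

## 2. FEAST with shared nodes

A *filter bank of degree $d$* consists of nodes $z_1,\dots,z_d\in\widehat{\mathbb C}$, possibly repeated, and nonzero rational functions $r_1,\dots,r_p$. The poles of each $r_j$, counted with multiplicity, are among the nodes.

For a block $Y$ with $n$ columns, every $r_j(M)Y$ is a linear combination of $Y$ and the same $d$ blocks of the form $(zI-M)^{-i}Y$ or $M^iY$. The bank therefore costs $dn$ solves. Since $k$ FEAST iterations with $r$ produce the span of $r(M)^kY$ [8, Lemma 2.1], repeated iterations are covered by repeating nodes. Independent runs are covered by concatenating their node lists, and again cost $dn$ solves. We count a conjugate pair as two nodes throughout.

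Let the wanted set $W\subset\mathbb R$ be a finite union of nondegenerate compact intervals. Assume that no node is an eigenvalue, and let $\sigma_j$ be the $(n+1)$st largest value of $|r_j|$ on the spectrum, counted with multiplicity. The error bound [8, Theorem 2.2] for the eigenvector of $\lambda$ in run $j$ is proportional to $\sigma_j/|r_j(\lambda)|$. Each wanted eigenvector has to be found by some run, so the *convergence factor* of the bank is

$$
\Delta=\max_{\lambda\in W\cap\operatorname{spec}M}\ \min_j\frac{\sigma_j}{|r_j(\lambda)|}. \tag{2.1}
$$

A quotient with zero denominator is read as $+\infty$.

A *window* is a nonempty set $O=\widehat{\mathbb R}\setminus F$, where $F$ is a nonempty finite union of nondegenerate closed intervals of $\widehat{\mathbb R}=\mathbb R\cup\{\infty\}$. Suppose that windows $O_j=\widehat{\mathbb R}\setminus F_j$ cover $W$, that each contains at most $n$ eigenvalues, and that $r_j$ is bounded on $F_j$. Then $\Delta$ is at most the *worst-case factor*

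$$
\delta=\sup_{x\in W}\ \min_j\frac{\|r_j\|_{F_j}}{|r_j(x)|}, \tag{2.2}
$$

where $\|\cdot\|_F$ is the maximum norm on $F$. For $p=1$, $W=[-G,G]$, and $O_1=(-1/G,1/G)$, this is the criterion of [8, §5].

## 3. A comparison principle

We use standard potential theory as in [13]. For a window $O$, let $g_O(z,t)$ be the Green function of $\widehat{\mathbb C}\setminus F$, set to zero if either argument is in $F$. Let $H_Of(z)$ be the integral of $f$ against the harmonic measure of this domain at $z$, with $H_Of=f$ on $F$. Write

$$
U_O^\mu(z)=\int g_O(z,t)\,d\mu(t),\qquad L^\mu(z)=\int_{\mathbb C}\log|z-t|\,d\mu(t).
$$

For $z\in\mathbb C\setminus F$ and $t\in\mathbb C$ we have the classical identity

$$
g_O(z,t)-g_O(z,\infty)=H_O[\log|\cdot-t|](z)-\log|z-t|. \tag{3.1}
$$

The case $\infty\in F$ follows from the compact case by a Möbius transformation. For a bounded interval $O=(a,b)$ we also have

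$$
\int g_O(x,t)\,dt=\pi\sqrt{(x-a)(b-x)},\qquad x\in O. \tag{3.2}
$$

Indeed, $\operatorname{Re}\sqrt{(z-a)(b-z)}-|\operatorname{Im}z|$ is bounded and vanishes on $F$, and its Laplacian off $F$ is $-2\,dt$ on $O$.

The first lemma is a known form of the Bernstein–Walsh inequality. Its extremals are the Chebyshev–Markov rational functions; see, e.g., [3].

**Lemma 3.1.** *If $r$ is bounded on $F$ and has its poles among $z_1,\dots,z_d$, then*

$$
|r(x)|\le\|r\|_F\cosh\Big(\sum_k g_O(x,z_k)\Big),\qquad x\in O.
$$

*If $O$ is an interval and the node list is invariant under conjugation, then some real $r$ with $\|r\|_F=1$ gives equality throughout $O$.*

*Proof.* Let $\|r\|_F=1$. The function $f(z)=2r(z)\overline{r(\bar z)}-1$ maps $F$ into $[-1,1]$. With the branch of modulus at least one,

$$
\log\big|f+\sqrt{f^2-1}\big|-\sum_k\big(g_O(\cdot,z_k)+g_O(\cdot,\bar z_k)\big)
$$

is subharmonic off $F$ and has zero boundary values. For real $x$ we have $g_O(x,\bar z_k)=g_O(x,z_k)$. Hence $2|r(x)|^2-1\le\cosh(2\sum_kg_O(x,z_k))$, which is the inequality.

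For the second claim, map $\widehat{\mathbb C}\setminus F$ conformally onto the unit disc by $w$, with $w(\bar z)=\overline{w(z)}$, and put

$$
b=\prod_{z_k\notin F}\frac{w-w(z_k)}{1-\overline{w(z_k)}\,w},\qquad r=\frac{b+b^{-1}}2 .
$$

The two boundary values of $b$ at a point of $F$ are conjugate and unimodular. Thus $r$ continues across $F$, is rational, and has $\|r\|_F=1$. On $O$ the function $b$ is real, with $|b|=\exp(-\sum_kg_O(\cdot,z_k))$. ∎

**Lemma 3.2.** *Let $\mu$ be a probability measure on $W$ with $L^\mu$ continuous. Let $\nu$ be a probability measure that has compact support in $\mathbb C$, apart from a possible atom at infinity. With $\phi=L^\nu-L^\mu$, every window $O$ satisfies*

$$
U_O^\nu(x)\le U_O^\mu(x)+\max_W\phi-\phi(x),\qquad x\in W\cap O.
$$

*Proof.* The function $\phi$ is upper semicontinuous, subharmonic off $W$, and bounded above near infinity. Therefore $\phi\le\max_W\phi$ on $\mathbb C$. Integrating (3.1) gives $U_O^\nu-U_O^\mu=H_O\phi-\phi$. ∎

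A maximizer of $\phi$ does not depend on the window. It is therefore a difficult point for all filters of a bank at once.

## 4. Optimal filters for prescribed windows

In this section $O_1,\dots,O_p$ are bounded open intervals covering $W$, and we abbreviate the subscript $O_j$ to $j$. Define the *capacity of the covering* by

$$
C=\sup\big\{\mu(W):\ \mu\ge0\text{ is supported on }W,\quad U_j^\mu\le1\text{ on }W\text{ for all }j\big\}. \tag{4.1}
$$

Constants $c,c_1,\dots$ depend only on $W$ and the covering.

We first construct an equilibrium measure. The argument is modelled on value iteration in average-cost optimal control.

**Lemma 4.1.** *We have $0<C<\infty$, and there is a probability measure $\mu_*$ on $W$ with $L^{\mu_*}$ continuous and*

$$
\max_jU_j^{\mu_*}=\gamma:=1/C\quad\text{on }W.
$$

*Proof.* By scaling, $\gamma$ is the infimum of $\sup_W\max_jU_j^\mu$ over probability measures on $W$. Normalized Lebesgue measure shows that it is finite. By weak-* lower semicontinuity it is attained at some $\mu_0$. It is positive because $\mu_0$ charges some $O_j$.

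Let $\mathcal P$ consist of the functions $L^\mu+\text{const}$, with $\mu$ a probability measure on $W$. These are the subharmonic functions that are harmonic off $W$ and equal $\log|z|+O(1)$ at infinity. By (3.1), each $u\in\mathcal P$ satisfies

$$
u=g_{O_0}(\cdot,\infty)+H_{O_0}u,\qquad O_0=\widehat{\mathbb R}\setminus W. \tag{4.2}
$$

Hence inequalities between members of $\mathcal P$ extend from $W$ to $\mathbb C$.

For $u=L^\mu+\text{const}$, the function $H_ju=u+U_j^\mu$ is subharmonic on $\mathbb C$, harmonic off $F_j$, and has the same growth as $u$. The function $\max_jH_ju$ is bounded on $W$, because $W$ is covered by compact subsets of the $O_j$. Let $Tu$ agree with it on $W$ and be extended by (4.2). This is a Poisson modification, so $Tu\in\mathcal P$. The map $T$ is order preserving and convex, and it commutes with the addition of constants.

The function $u_0=L^{\mu_0}$ satisfies $Tu_0\le u_0+\gamma$. It is therefore bounded on $W$, and the sequence $u_k=T^ku_0-k\gamma$ decreases. Suppose that $u_k\le u_0-1$ on $W$ for some $k$. Then $\bar u=k^{-1}(u_0+\dots+u_{k-1})$ satisfies

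$$
T\bar u\le\bar u+\gamma+\frac{u_k-u_0}{k}\le\bar u+\gamma-\frac1k\quad\text{on }W,
$$

contrary to the minimality of $\gamma$.

The functions $u_0-u_k$ are harmonic on $\widehat{\mathbb C}\setminus W$ and increase with $k$. If they diverged, Harnack's theorem would give $u_k\to-\infty$ uniformly on a circle around $W$, and hence on $W$. We have just excluded this. So $u_k$ decreases to some $u_*=L^{\mu_*}+\text{const}$ in $\mathcal P$. By monotone convergence,

$$
\max_jH_ju_*=u_*+\gamma\quad\text{on }W,
$$

which is the asserted equation.

It remains to prove continuity. Given $x\in W$, take a maximizing index $j$. Since $\gamma>0$, we have $x\in O_j$. Thus $H_ju_*-\gamma$ is a minorant of $u_*$ on $W$ that is continuous at $x$ and equals $u_*$ there. So $u_*|_W$ is lower semicontinuous as well as upper semicontinuous. By (4.2), $u_*$ is continuous on $\mathbb C$. ∎

The sets $E_j=\{x\in W:U_j^{\mu_*}(x)=\gamma\}$ are compact subsets of $O_j$ and cover $W$. Run $j$ will be responsible for $E_j$.

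**Lemma 4.2.** *The set $W$ splits into finitely many intervals, in the interior of each of which $\mu_*$ has a convex density with a positive lower bound. There are no atoms.*

*Proof.* Atoms are excluded by the continuity of $u_*$. Near $x\in W$, only indices with $x\in E_j$ can maximize $H_ju_*$. These functions are real analytic near $x$, so on each side of $x$ one of them is the largest. By compactness, $W$ splits into finitely many intervals $[a,b]$, each contained in some $E_j$.

For such an interval put $V=\gamma-U_j^{\mu_*}$. This function is bounded, continuous, symmetric in the real axis, and harmonic off that axis. It vanishes on $[a,b]$ and is nonnegative by the maximum principle. Its Laplacian off $F_j$ is $2\pi\mu_*$. Poisson's formula gives the density

$$
f(x)=\frac1\pi\,\partial_yV(x+i0)=\frac1{\pi^2}\int_{\mathbb R\setminus[a,b]}\frac{V(t)}{(x-t)^2}\,dt,\qquad a<x<b.
$$

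This is convex. It is bounded below because $V=\gamma$ on $F_j$. ∎

**Lemma 4.3.** *For every $\tau\ge1$ there are at most $\tau+c$ nodes in $W$ such that*

$$
\sum_kg_j(x,z_k)\ge\tau\gamma-c\qquad\text{for all }j\text{ and all }x\in E_j.
$$

*Proof.* On each interval $[a,b]$ of Lemma 4.2 put $m=\lceil\tau\mu_*([a,b])\rceil$. Define $Q:[0,m]\to[a,b]$ by $\mu_*([a,Q(v)])=(v/m)\,\mu_*([a,b])$, and take the nodes $Q(k-\frac12)$, $1\le k\le m$. Their contribution to the sum is the midpoint rule with unit step for

$$
\int_0^mg_j(x,Q(v))\,dv\ \ge\ \tau\int_a^bg_j(x,t)\,d\mu_*(t).
$$

The error of this rule is at most the total variation of the integrand.

For $O=(-1,1)$ and $x,t\in O$ we have

$$
g_O(x,t)=\log\frac{1-xt+\sqrt{(1-x^2)(1-t^2)}}{|x-t|}.
$$

After rescaling, this shows that $g_j(x,t)+\log|x-t|$ is bounded and of bounded variation in $t\in W$, uniformly for $x\in E_j$. It remains to treat the integrand $-\log|x-Q(v)|$.

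Let $X$ be the set of all endpoints of the intervals. Assume $x\notin X$ and put $\theta=\min\{1,\operatorname{dist}(x,X)\}$. If $x\notin[a,b]$, the integrand is monotone, with variation at most $c_1+\log(1/\theta)$. If $x=Q(v_0)$, then

$$
-\log|x-Q(v)|=-\log|v-v_0|+\log\bar f(Q(v))+\text{const},
$$

where $\bar f(t)=\int_0^1f(x+\xi(t-x))\,d\xi$.

The function $\bar f$ is convex and has the same lower bound as $f$. It is at most $1/\theta$ at $a$ and $b$, and hence on all of $[a,b]$. So $\log\bar f$ has variation at most $c_2+2\log(1/\theta)$.

Replacing $-\log|v-v_0|$ by $-\log\max\{1,|v-v_0|\}$ does not increase the midpoint sum, and it changes the integral by at most $2$. The new function has a uniformly bounded midpoint error, since it is 1-Lipschitz and its second derivative is $(v-v_0)^{-2}$ for $|v-v_0|>1$.

Summing over the intervals, we obtain

$$
\sum_kg_j(x,z_k)\ge\tau\gamma-c_3-c_3\log(1/\theta).
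$$

Now add $\lceil c_3\rceil$ nodes at every point of $X$. The point $t\in X$ nearest to $x$ has $g_j(x,t)\ge\log(1/\theta)-c_4$, which removes the last term. For $x\in X\cap E_j$ the sum is infinite. ∎

**Theorem 4.4.** *Let the bounded open intervals $O_1,\dots,O_p$ cover $W$, and let $\delta_d$ be the infimum of (2.2) over all banks of degree $d\ge1$. Then*

$$
\frac1{\cosh(d/C)}\le\delta_d\le c\,e^{-d/C},
$$

*where $c$ depends only on $W$ and the covering. For even $d$, the upper bound is achieved by filters with $0\le r_j\le1$ on the real axis.*

*Proof.* Apply Lemma 3.2 with $\mu=\mu_*$ and with $\nu$ the normalized counting measure of the nodes. At a maximizer $x\in W$ of $\phi$ we have $\sum_kg_j(x,z_k)\le d/C$ for all $j$. Lemma 3.1 gives the lower bound.

For the upper bound, take $\tau=d-c$ in Lemma 4.3 and use the extremal functions of Lemma 3.1. The finitely many remaining small degrees are covered by constant filters.

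For even $d$, start from such a bank of degree $d/2$, with $\|r_j\|_{F_j}=1$ and factor at most $\epsilon=ce^{-d/(2C)}$. The functions

$$
\widetilde r_j=\frac{r_j^2}{\epsilon^{-2}+r_1^2+\dots+r_p^2}
$$

form a bank of degree $d$ and map the real axis into $[0,1]$. They satisfy $\widetilde r_j\le\epsilon^2$ on $F_j$ and $\max_j\widetilde r_j\ge1/(p+1)$ on $W$. Their factor is at most $(p+1)c^2e^{-d/C}$. ∎

For $p=1$, the number $C$ is the condenser capacity, and we recover the rate of Zolotarev and Gonchar.

## 5. The cost per eigenvalue

We now prescribe only the subspace dimension and study the factor (2.1) itself. Let $W$ be an interval in the interior of a compact interval $I$. Let $\varrho$ be positive and continuous on $I$, with $\int_W\varrho=1$, and let $\mu$ be the measure $\varrho\,dt$ on $W$.

The set on which a filter is large need not be an interval, so we need (3.2) as an inequality for general windows. This is a known isoperimetric inequality for the Cauchy process; see [2]. We include a short proof by the slit-removal argument that Tikhonov and Yuditskii [14] used for the Remez inequality.

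**Lemma 5.1.** *Every bounded window of total length $|O|$ satisfies $\int g_O(x,t)\,dt\le\frac\pi2|O|$ for $x\in O$.*

*Proof.* The function $u(z)=|\operatorname{Im}z|+\pi^{-1}\int g_O(z,t)\,dt$ is positive and harmonic off $F$, and vanishes on $F\cap\mathbb R$. In the upper half-plane it is therefore the imaginary part of the comb map $\Theta(z)=z+O(1)$; see [5]. This map is conformal onto the upper half-plane with finitely many vertical slits removed, and it sends $O$ to the slits.

The harmonic measure of $O$ at $iy$ is asymptotic to $|O|/(\pi y)$ as $y\to\infty$. It equals the harmonic measure of the slits at $\Theta(iy)$. That measure can only decrease if we keep just one slit and shorten it to height $u(x)$. The map $\sqrt{w^2+u(x)^2}$, centred at this slit, shows that its measure is asymptotic to $2u(x)/(\pi y)$. Hence $u(x)\le|O|/2$. ∎

**Lemma 5.2.** *For every $\eta>0$ there is $\beta_1>0$ such that each window with $\int_{O\cap I}\varrho\le\beta\le\beta_1$ satisfies $U_O^\mu\le(1+\eta)\pi\beta/2$.*

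*Proof.* Unless it vanishes identically, the continuous function $U_O^\mu$ attains its maximum $u_{\max}$ at some $x\in W\cap O$. Choose $a>0$, independently of $x$ and $O$, so that $J=(x-a,x+a)\subset I$ and the supremum and infimum of $\varrho$ on $J$ satisfy $\varrho_+\le(1+\eta/2)\varrho_-$. Then $O'=O\cap J$ has length at most $\beta/\varrho_-$. Put

$$
V(z)=\int g_{O'}(z,t)\,dt,\qquad
\psi(\xi+iy)=1-\frac{a(a+|y|)}{(\xi-x)^2+(a+|y|)^2}.
$$

The function $\psi$ is nonnegative, vanishes at $x$, and is at least $1/2$ on $\widehat{\mathbb R}\setminus J$. Its Laplacian is carried by the real axis and is at most $(2/a)\,dt$. Therefore

$$
U_O^\mu-2u_{\max}\psi-\Big(\varrho_++\frac{2u_{\max}}{\pi a}\Big)V
$$

is subharmonic off $\widehat{\mathbb R}\setminus O'$ and nonpositive on that set. Evaluating at $x$ and using Lemma 5.1 gives

$$
u_{\max}\le\Big(1+\frac\eta2\Big)\frac{\pi\beta}2+\frac{\beta}{a\min_I\varrho}\,u_{\max}.
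$$

The claim follows for small $\beta_1$. ∎

**Theorem 5.3.** *Let $W$, $I$, and $\varrho$ be as above. Consider a sequence of Hermitian definite pencils with $\ell\to\infty$ eigenvalues in $W$. Assume that each interval $J\subset I$ contains $\ell(\int_J\varrho+o(1))$ eigenvalues, uniformly in $J$.*

*For every $\eta\in(0,1)$ there are $\beta_0>0$ and a list $Z$ of $d_0$ nonreal nodes in conjugate pairs, depending only on $W,I,\varrho,\eta$, with the following property. Fix $\beta\in(0,\beta_0)$ and $d\ge1$, and put $n=\lfloor\beta\ell\rfloor$. Then, for all sufficiently large $\ell$:*

*(a) Every bank of degree $d$, with any number of filters, satisfies*

$$
\Delta\ge1/\cosh\big((1+\eta)\,\pi\beta d/2\big).
$$

*(b) If $d_0$ divides $d$, some bank of $O(1/\beta)$ real filters, whose nodes are $d/d_0$ copies of $Z$, satisfies*

$$
\Delta\le1/\cosh\big((1-\eta)\,\pi\beta d/2\big).
$$

*Proof.* (a) Let $\nu$ be the normalized counting measure of the nodes, and let $q$ be the monic polynomial whose zeros are the finite nodes. In Lemma 3.2 we then have $e^{d\phi}=|q|e^{-dL^\mu}$.

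The functions $Pe^{-dL^\mu}$ with $\deg P\le d$ and maximum modulus one on $W$ form a bounded set in a finite-dimensional space. They are therefore equicontinuous. Since the eigenvalues become dense in $W$, some eigenvalue $\lambda\in W$ satisfies

$$
\max_W\phi-\phi(\lambda)=o(1),
$$

uniformly over all choices of nodes.

Fix $j$ and $\sigma>\sigma_j$, and put $O=\{x\in\widehat{\mathbb R}:|r_j(x)|>\sigma\}$. Except for finitely many $\sigma$, this set is empty or a window. It contains at most $n$ eigenvalues, and $O\cap I$ has at most $d+1$ components. Hence $\int_{O\cap I}\varrho\le\beta+o(1)$, uniformly over all filters.

Apply Lemma 5.2 with $\eta/2$, and take $\beta_0\le\min\{\beta_1,1\}$. If $\lambda\in O$ and $\ell$ is large, Lemma 3.2 gives

$$
\sum_kg_O(\lambda,z_k)\le(1+\eta)\pi\beta d/2.
$$

By Lemma 3.1, $|r_j(\lambda)|\le\sigma\cosh((1+\eta)\pi\beta d/2)$. This inequality is trivial if $\lambda\notin O$. Letting $\sigma\downarrow\sigma_j$ proves (a), because $\lambda$ is the same for all $j$.

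(b) Put $\epsilon=\eta/6$. For real $x$ and nonreal $z$, Poisson's formula reads

$$
g_O(x,z)=\int g_O(x,t)P_z(t)\,dt,\qquad P_z(t)=\frac{|\operatorname{Im}z|}{\pi|t-z|^2}. \tag{5.1}
$$

Choose compact intervals $W'$ and $W''$ with $W\subset\operatorname{int}W'$, $W'\subset\operatorname{int}W''$, $W''\subset I$, and $\int_{W''}\varrho\le1+\epsilon$. For a sufficiently small fixed $y>0$,

$$
\int_{W''}P_{\xi+iy}(t)\varrho(\xi)\,d\xi\ge(1-\epsilon)\varrho(t),\qquad t\in W'.
$$

Normalize $\varrho\,d\xi$ on $W''$ to mass one and approximate it by $d_0/2$ equal point masses at its quantiles $\xi_k$. For large $d_0$, the list $Z=(\xi_k\pm iy)_k$ satisfies

$$
\frac1{d_0}\sum_{z\in Z}P_z\ge(1-3\epsilon)\varrho\quad\text{on }W'.
$$

For $x_0\in W$ take the window $O=(x_0-a,x_0+a)$ with $a=(1-\epsilon)\beta/(2\varrho(x_0))$. If $\beta_0$ is small, then $O\subset W'$, $\int_O\varrho<\beta$, and $\varrho\ge(1-\epsilon)\varrho(x_0)$ on $O$. For $|x-x_0|\le a\sqrt\epsilon$, equations (5.1) and (3.2) give

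$$
\frac1d\sum_kg_O(x,z_k)\ge(1-3\epsilon)(1-\epsilon)\varrho(x_0)\,\pi a\sqrt{1-\epsilon}\ge(1-\eta)\frac{\pi\beta}2 .
$$

Cover $W$ by the central parts $|x-x_0|\le a\sqrt\epsilon$ of $O(1/\beta)$ such windows, and use the extremal filters of Lemma 3.1. For large $\ell$, each window contains at most $n$ eigenvalues, so $\sigma_j\le1$. This proves (b). ∎

The number of solves per wanted eigenvalue is $dn/\ell\to\beta d$. To reach $\Delta\le\varepsilon$, its least value therefore lies asymptotically between

$$
\frac{2\operatorname{arccosh}(1/\varepsilon)}{\pi(1+\eta)}
\qquad\text{and}\qquad
\frac{2\operatorname{arccosh}(1/\varepsilon)}{\pi(1-\eta)}+\beta d_0 .
$$

Letting $\beta\to0$ and then $\eta\to0$ gives the constant $2/\pi$.

**Remark 1.** The closeness of the Zolotarev poles to the real axis is raised as a concern in [8]. In Theorem 5.3(b), neither the number of factorizations nor the distance of the nodes from the axis depends on the number of slices or on the accuracy.

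## 6. Comparison with the Zolotarev rule

After rescaling, the covering in [8, §6] with gap parameter $G$ is

$$
W=[1,2p+1],\qquad O_j=(2j-s,2j+s),\quad j=1,\dots,p,\qquad s=G^{-2}. \tag{6.1}
$$

Let $\mathrm K$ be the complete elliptic integral of the first kind, and put

$$
h(\kappa)=\frac{\pi\,\mathrm K(\sqrt{1-\kappa^2})}{2\,\mathrm K(\kappa)}.
$$

**Corollary 6.1.** *For every $s>1$, the capacity of (6.1) satisfies*

$$
\frac{2p}{\pi s}\le C\le\frac{2(p+s)}{\pi\sqrt{s^2-1}}.
$$

*If $s<2$ and $\kappa=2/s-1=2G^2-1$, then also*

$$
\frac p{h(\kappa)}\le C\le\frac{1+\sqrt\kappa}{2\sqrt\kappa}\cdot\frac{p+2}{h(\kappa)} .
$$

*Proof.* By (3.2), the measure $dt/(\pi s)$ on $W$ is admissible in (4.1). The measure $\nu=dt/(\pi\sqrt{s^2-1})$ on $\bigcup_jO_j$ has $\max_jU_j^\nu\ge1$ on $W$. Lemmas 3.2 and 4.1 show that its mass is at least $C$. This proves the first pair of bounds.

For the second pair, put $a=2-s$. The classical condenser measure on $[-a,a]$ for the window $(-s,s)$ has mass $1/h(\kappa)$ when its Green potential $\omega$ equals one on $[-a,a]$; see [1, 13]. This potential is even and satisfies $0\le\omega\le1$. On $(a,s)$, its derivative is a negative multiple of

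$$
\frac{w(x)}{\sqrt{(x-a)(s-x)}},\qquad w(x)=\frac1{\sqrt{(x+a)(x+s)}}.
$$

Let $\nu_j$ and $\omega_j$ be the translates of the measure and potential by $2j$. For $i\ne j$, the measure $\nu_i$ is carried by $F_j$. Hence $\sum_j\nu_j$ is admissible, which gives the lower bound.

The interval $(a,s)$ has midpoint $1$, and $w$ decreases on it with $w(s)/w(a)=\sqrt\kappa$. It follows that $\omega(1+t)+\omega(1-t)$ increases for $0\le t\le s-1$, and that $\omega(1)\ge\sqrt\kappa\,(1-\omega(1))$. Thus

$$
\omega_1+\omega_p+\sum_{j=1}^p\omega_j\ge2\omega(1)\ge\frac{2\sqrt\kappa}{1+\sqrt\kappa}\quad\text{on }W.
$$

Integrate this inequality against an admissible $\mu$. By the symmetry of the Green function, $\int\omega_j\,d\mu=\int U_j^\mu\,d\nu_j\le1/h(\kappa)$, which gives the upper bound. ∎

For large $p$, the first pair of bounds is asymptotically sharp as $s\to\infty$, and the second as $s\to1$. At the value $G=0.98$ used in [8], the second pair determines $C/p$ to about two percent.

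Suppose now that the eigenvalues are equally spaced, so that $s$ is the oversampling ratio and $n\sim s\ell/p$. We measure cost by $dn/(\ell\log(1/\delta))$ in the limit of high accuracy and then many slices.

* **Zolotarev rule.** With $2m$ nodes, its factor is of order $e^{-m\,h(G^2)}$ [8, Corollary 4.2]. In (6.1) this costs $2s/h(1/s)$. Placing the slice ends where the filter equals $1/2$ allows $G=1/s$ and lowers the cost to $2s/h(s^{-2})$. We use this more favourable value.
* **Best filter for each slice separately.** Zolotarev's third problem gives $s/h(1/s)$. This also bounds from below the cost of filters optimized slice by slice, such as those of [9].
* **Best bank.** By Theorem 4.4, the cost is $sC/p$.

**Table 6.1.** *Solves per wanted eigenvalue and per unit of $\log(1/\delta)$. The entries are numerical evaluations of the formulas above. The ranges come from Corollary 6.1.*

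| $s$ | Zolotarev rule | Best separate filters | Best bank |
|---|---|---|---|
| $0.98^{-2}$ | 1.94 | 1.12 | 0.96–0.99 |
| 1.25 | 1.46 | 0.91 | 0.69–0.80 |
| 1.5 | 1.40 | 0.91 | 0.63–0.84 |
| infimum over $s$ | 1.40 | 0.90 | $2/\pi$ |

In this setting, the best-tuned Zolotarev rule can be improved by a factor of about $2.2$, and by no more. A factor of about $1.4$ in this gain is out of reach of separately designed filters.

## Summary and future work

For a prescribed covering by intervals, the capacity (4.1) determines the best worst-case convergence factor up to a constant. For large pencils with a positive continuous density of states and many runs of equal dimension, the optimal cost is asymptotically $(2/\pi)\operatorname{arccosh}(1/\varepsilon)$ solves per eigenvalue.

We have counted only linear solves, in exact arithmetic. Combining $d$ blocks for each of $p$ runs adds dense work. The repeated poles of Theorem 5.3(b) also call for a stable recurrence, such as rational Arnoldi [6], in place of partial fractions. We have not tested an implementation. Other open questions are the sharp prefactor in Theorem 4.4 and the optimal cost when the runs may deflate against each other.
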